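# What the Dual Post-Processed Posterior Estimates: Banded Covariances from the Null Space of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the dual post-processed posterior of Lee, Lee and Lee estimates when the dimension $p$ is not small relative to the sample size $n$. We assume Gaussian data whose covariance has known bandwidth $k$ and eigenvalues bounded away from zero and infinity. We also assume that $(k+\log p)\log^3(ek)$ is small relative to an explicit effective sample size $N$. Under a weak inverse-Wishart prior, the dual posterior concentrates at $(n-p)_+/(n+p)$ times the truth, so it collapses to zero for $p\ge n$. The collapse can be undone. An affine correction of the dual likelihood estimator has spectral error of order at most $\{(k+\log p)/N\}^{1/2}$, which is minimax for a suitable ridge. With no ridge and $p>n$, this estimator depends on the data, up to scale, only through their null space. We deduce that the minimax squared spectral risk for the normalized covariance, when the observations have an arbitrary unknown nonsingular covariance among themselves, is of order $(k+\log p)/\min(n,p)$. Under a stronger growth condition, we also find the exact limiting coverage of the corrected credible intervals.

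## 1 Introduction

In this paper, we study the dual method for banded covariance matrices in high dimensions. The dual likelihood estimator of Kauermann (1996) is the banded matrix whose inverse agrees with the inverse sample covariance on the band. It is positive definite, has a closed form, and is efficient for fixed $p$.

Lee, Lee and Lee (2020) applied the same operation to inverse-Wishart posterior samples and called the result the *dual post-processed posterior*. It was the fastest Bayesian method in their simulations, but its errors were large and hardly decreased with $n$. Their theory concerns a different post-processing function, the band operation. This leaves a natural question: what does the dual method estimate when $p$ is comparable to $n$ or larger, and has the covariance really been lost?

It has not. The dual method estimates an affine function of the true covariance, and the coefficients can be computed from the data. The reason is that the resolvent of the sample covariance behaves like $(I_p+f\Sigma_0)^{-1}$ for a scalar $f$, and $I_p+f\Sigma_0$ is again banded. Under the assumptions in the abstract, we obtain four results.

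1. With prior scale $aI_p$, the corrected dual estimator has effective sample size $\min\{n,\ |n-p|+(an)^{1/2}\}$.
2. Under a weak prior, the uncorrected dual posterior is consistent if and only if $p=o(n)$. For $p\ge 2n$, the corrected one is consistent if and only if $p(k+\log p)=o(n^2)$.
3. For $p>n$ and $a=0$, the normalized estimator is unchanged by invertible linear mixing of the observations. It yields the minimax rate under unknown dependence among them. For $p\ge n$, this is the rate for independent data.
4. Under a stronger growth condition and a weak prior, the coverage of corrected credible intervals for local linear functionals tends to zero when $p/n\to1$ and to one when $p/n\to\infty$.

For independent data, banding and tapering are already known to be rate optimal (Cai, Zhang and Zhou 2010; Xiao and Bunea 2014). Zwiernik (2023) studied a class of estimators that contains the dual one. We know of no spectral norm theory for the dual estimator with $p$ comparable to or larger than $n$. Dependent observations were considered by Efron (2009), Allen and Tibshirani (2012) and Zhou (2014), among others. Zhou's bounds depend on the spectrum of the row covariance, whereas ours are uniform over it. The use of invariance is in the spirit of Tyler (1987).

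The resolvent approximation itself is not new. It goes back to Marchenko and Pastur (1967); see Knowles and Yin (2017) for anisotropic bounds and Dereziński et al. (2020) for the projection case. We need a version that loses no logarithmic factor in the rate and covers both $p\approx n$ and $p\gg n$. We prove it by conditioning on the variables outside a window. Our bound on the derivative of the dual map uses triangular factorizations, as in the band method of Dym and Gohberg (1981).

Section 2 defines the procedures, Section 3 states their properties, and Section 4 gives a numerical illustration. All proofs are in the supplementary material that follows the conclusion.

## 2 Dual Post-Processed Posterior

Let $X$ be an $n\times p$ matrix with independent $N_p(0,\Sigma_0)$ rows, and let $S_n=X^TX/n$. Fix $0<M_1<1<M_0$ and let $1\le k<p$. We assume
$$\Sigma_0\in\mathcal B_{p,k}=\{\Sigma=\Sigma^T:\ \sigma_{ij}=0\text{ for }|i-j|>k,\ M_1I_p\preceq\Sigma\preceq M_0I_p\}.$$
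"Banded" means $k$-banded, and $B_k$ sets the entries outside the band to zero. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Constants $c,C>0$ depend only on $M_0$ and $M_1$.

Let $C_i=\{i,\dots,i+k\}$ and $C_i'=C_i\cap C_{i+1}$. Suppose $M$ is symmetric and every $M_{C_iC_i}$ is positive definite. Then there is a unique banded positive definite matrix $\mathcal D(M)$ with $B_k\{\mathcal D(M)^{-1}\}=B_k(M)$, and
$$\mathcal D(M)=\sum_{i=1}^{p-k}(M_{C_iC_i})^{-1}-\sum_{i=1}^{p-k-1}(M_{C_i'C_i'})^{-1},\tag{1}$$
where each term is padded with zeros (Dym and Gohberg 1981; Lauritzen 1996, Chapter 5).

For $a>0$, or for $a=0$ and $p>n$, put
$$W=(aI_n+XX^T)^{-1},\qquad K=I_p-X^TWX,\qquad \hat f=\operatorname{tr}W.$$
The *corrected dual estimator* is
$$\hat\Sigma=\{\mathcal D(K)-I_p\}/\hat f.$$
For $a>0$, the usual dual estimator computed from $S_n+(a/n)I_p$ equals $(a/n)(I_p+\hat f\hat\Sigma)$. For $a=0$, $K$ is the orthogonal projection onto the null space of $X$.

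For the Bayesian procedure, take $a>0$, an integer $\nu_0>2p$, and the prior density proportional to $|\Sigma|^{-\nu_0/2}\exp\{-a\operatorname{tr}(\Sigma^{-1})/2\}$. Write $\nu=n+\nu_0-p-1\ge n+p$.

**Step 1.** (Initial posterior) Draw $\Sigma^{-1}$ from the Wishart law with $\nu$ degrees of freedom and scale $(aI_p+nS_n)^{-1}=K/a$.

**Step 2.** (Dual post-processing) Set $\Sigma^D=\mathcal D(\Sigma^{-1})$.

**Step 3.** (Correction) Set $\Sigma^C=(\nu\Sigma^D-aI_p)/(a\hat f)$.

Steps 1 and 2 are the procedure of Lee, Lee and Lee (2020), who used $a=1$ and $\nu=n+p+2$. Step 3 uses one further statistic of the data, $\hat f$.

## 3 Properties of the Dual Post-Processed Posterior

### 3.1 Minimax Convergence Rates

Define
$$N=\min\{n,\ |n-p|+(an)^{1/2}\},$$
and let $f>0$ be the unique solution of the Marchenko–Pastur equation
$$af+\operatorname{tr}\{f\Sigma_0(I_p+f\Sigma_0)^{-1}\}=n.\tag{2}$$

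**Theorem 3.1.** *Let $t\ge1$ and $\epsilon=\{(k+\log p+t)/N\}^{1/2}$. There are constants $c,C$ such that, if $\epsilon^2\log^3(ek)\le c$, then with probability at least $1-Ce^{-t}$,*
$$\|\hat\Sigma-\Sigma_0\|\le C\epsilon,\qquad |\hat f/f-1|\le C\epsilon.$$

If $a\ge n$ or $|n-p|\ge n/2$, then $N\asymp n$, and the bound matches the minimax lower bound of Lee, Lee and Lee (2020). If $a=1$ and $p=n$, then $N=n^{1/2}$. Theorem 3.4 shows that this loss near $p=n$ is real.

In the next theorem, probabilities refer to the joint law of the data and one posterior draw.

**Theorem 3.2.** *Suppose $0<a\le n$ and $(k+\log p)\log^3(ek)=o(N)$.*

*(i) If $a=o(n)$ and $\nu=n+p+o(n)$, then*
$$\Big\|\Sigma^D-\frac{(n-p)_+}{n+p}\,\Sigma_0\Big\|\to0\quad\text{in probability}.$$

*(ii) The corrected draw satisfies*
$$\|\Sigma^C-\Sigma_0\|^2=O_P\Big[(k+\log p)\Big\{\frac1N+\frac{(n+p)^2}{\nu n^2}\Big\}\Big].$$

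*(iii) If $p\ge2n$ and $\nu\le2(n+p)$, then $\|\Sigma^C-\Sigma_0\|^2\ge c\,p(k+\log p)/n^2$ with probability tending to one.*

For $p\ge2n$ and $\nu\le 2(n+p)$, the bounds in (ii) and (iii) match. The corrected posterior is then rate optimal exactly when $p=O(n)$, and consistent exactly when $p(k+\log p)=o(n^2)$. Taking $a=n$ and $\nu\ge p^2/n$ restores the minimax rate for every $p$ allowed by the theorem.

### 3.2 Dependent Observations

We now drop independence and suppose that
$$X=TZ\Sigma_0^{1/2},$$
where $Z$ is an $n\times p$ standard Gaussian matrix and $T$ is an unknown invertible $n\times n$ matrix. The scale of $\Sigma_0$ is no longer identifiable, so the target is $\bar\Sigma_0=p\Sigma_0/\operatorname{tr}\Sigma_0$. Banding $S_n$ fails in this model, since a single row may dominate $S_n$.

For a data matrix with fewer rows than columns, let $K$ be the projection onto its null space, and put
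$$\check\Sigma=p\{\mathcal D(K)-I_p\}/\operatorname{tr}\{\mathcal D(K)-I_p\}.$$
We replace $\check\Sigma$ by $I_p$ if it is undefined or its norm exceeds $2M_0/M_1$.

**Theorem 3.3.** *Consider either of the following cases.*

*(i) $T$ is nonrandom, and $N_0=\min(n,p)$.*

*(ii) $p>n$, $T$ may be any invertible measurable function of $Z$, and $N_0=\min(n,p-n)$.*

*There is a constant $c$ such that, if $(k+\log p)\log^3(ek)\le cN_0$, then*
$$\inf_{\tilde\Sigma}\ \sup_{\Sigma_0\in\mathcal B_{p,k},\,T}E\|\tilde\Sigma-\bar\Sigma_0\|^2\asymp\frac{k+\log p}{N_0},$$
*where the infimum is over all estimators. The rate is attained by $\check\Sigma$, computed from the first $\min(n,\lfloor p/2\rfloor)$ rows in case (i) and from all rows in case (ii).*

No bound on the condition number of $T$ is needed. Case (ii) includes elliptical observations with arbitrary nonzero radial parts. It also shows that the rate in Theorem 3.1 cannot be improved at $a=0$.

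### 3.3 Interval Estimation

For a banded positive definite $\Gamma$ and a symmetric $M$, let $\mathcal A_\Gamma M$ be the unique symmetric banded $H$ with $B_k(\Gamma^{-1}H\Gamma^{-1})=B_k(M)$. Put
$$\theta=\frac f{1+f},\qquad\Gamma=(1-\theta)I_p+\theta\Sigma_0,\qquad N_*=n-\operatorname{tr}\big[\{f\Sigma_0(I_p+f\Sigma_0)^{-1}\}^2\big].$$

We consider a functional $\operatorname{tr}(V\Sigma)$, where $V$ is symmetric and supported on $k+1$ consecutive indices, $\|V\|_F=1$, and $\|V\|_1=O(1)$. Up to a constant factor, this covers any entry of the band and the variance of any contrast of $k+1$ neighbouring variables. With $H=\mathcal A_\Gamma V$, define
$$v^2=2\operatorname{tr}\{(\Gamma^{-1}H\Gamma^{-1}\Sigma_0)^2\},\qquad w^2=2\operatorname{tr}(VH),\qquad\rho^2=\frac{N_*w^2}{\nu\theta^2v^2}.$$

**Theorem 3.4.** *Suppose $N\to\infty$ and $(k+\log p)\log^2N=o(N^{1/2})$. Then $N_*\asymp N$, $v\asymp w\asymp1$, and*
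$$N_*^{1/2}\operatorname{tr}\{V(\hat\Sigma-\Sigma_0)\}/v\to N(0,1)\quad\text{in distribution}.$$
*If $a>0$, the equal-tailed $1-\alpha$ credible interval for $\operatorname{tr}(V\Sigma^C)$ covers $\operatorname{tr}(V\Sigma_0)$ with probability $2\Phi(\rho z_{\alpha/2})-1+o(1)$. Here $\Phi$ is the standard normal distribution function and $z_{\alpha/2}$ is its upper $\alpha/2$ quantile.*

**Corollary 3.5.** *Under the conditions of Theorem 3.4, let $a>0$ be fixed, $\nu=n+p+O(1)$ and $p/n\to\gamma$.*

*(i) If $\gamma<1$, then $\rho^2\to(1-\gamma)/(1+\gamma)$. The asymptotic variance $v^2/N_*$ is $1/(1-\gamma)$ times the information bound of the banded model.*

*(ii) If $\gamma=1$, the coverage tends to zero.*

*(iii) If $1<\gamma<\infty$ and $\Sigma_0=I_p$, then $\rho^2\to\gamma(\gamma-1)/(\gamma+1)$.*

*(iv) If $\gamma=\infty$, the coverage tends to one. The asymptotic variance $v^2/N_*$ is that of the banded sample covariance.*

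## 4 Numerical Illustration

We report no new simulations. In Table 1 of Lee, Lee and Lee (2020), the second true covariance has $p=100$ and spectral norm about $6.5$. The errors of the dual posterior for $n=25,50,100$ are $6.46$, $6.42$ and $5.99$. These are close to the error of the zero matrix, as Theorem 3.2(i) predicts.

The table below evaluates Corollary 3.5 for nominal 95% intervals. For $\gamma>1$ we take $\Sigma_0=I_p$.

| $\gamma$ | 0 | 0.25 | 0.5 | 0.9 | 1 | 1.5 | 2 | $1+\sqrt2$ | 4 |
|---|---|---|---|---|---|---|---|---|---|
| Coverage (%) | 95.0 | 87.1 | 74.2 | 34.7 | 0 | 71.7 | 89.0 | 95.0 | 99.8 |

## 5 Conclusion

In the regime studied here, the dual method fails through an affine distortion that can be removed. For $p>n$, what remains is an estimator based on the null space of the data, and it is minimax under unknown dependence among the observations.

We have assumed a known bandwidth, and we do not know whether the factor $\log^3(ek)$ in the growth condition can be dropped. The lower bound in Theorem 3.2(iii) concerns our particular correction. Whether another function of $\Sigma^D$ can do better remains open.

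## Supplementary Material

Split the indices into consecutive blocks of size $k$, the last possibly shorter. A banded matrix is block tridiagonal, so its norm is at most three times the largest norm of a principal submatrix on two consecutive blocks. Write $\kappa=\log(ek)$. Matrix remainders $O(\cdot)$ are in spectral norm. We use the standard fact that the norm of a symmetric $d\times d$ matrix is at most twice the maximum absolute value of its quadratic form on a net of $9^d$ unit vectors.

### S.1 The dual map

In this subsection, $\Gamma$ is any banded matrix with eigenvalues in $[M_1/2,2M_0]$, and $\mathcal A=\mathcal A_\Gamma$.

The operator $\mathcal A$ is self-adjoint for the trace inner product, and its eigenvalues on symmetric banded matrices lie in $[c,C]$. The derivative of $\mathcal D$ at $\Gamma^{-1}$ is $-\mathcal A$. Formula (1) therefore gives two locality properties:

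- Row $i$ of $\mathcal D(M)$, or of $\mathcal AM$, depends only on entries of $M$ whose indices are within distance $k$ of $i$.
- $\mathcal AM$ is supported within distance $k$ of the indices supporting $M$.

**Lemma S1.** *For symmetric $M$, $\|\mathcal AM\|\le C\kappa\|M\|$.*

*Proof.* Replace $M$ by its block tridiagonal part. This leaves $\mathcal AM$ unchanged and at most triples the norm. Write $\Gamma=FF^T=GG^T$, with $F$ lower triangular and $G$ upper triangular. Both factors are banded. Let $\mathcal T$ keep only the entries $(i,j)$ with $j-i>k$, and put $Y=F\,\mathcal T(F^TMG)\,G^T$. We claim that
$$\mathcal AM=\Gamma M\Gamma-Y-Y^T.$$

The matrix $\Gamma M\Gamma-Y=F\{F^TMG-\mathcal T(F^TMG)\}G^T$ vanishes for $j-i>k$, because $F$ and $G^T$ are lower triangular. Since they are also banded, $Y$ vanishes for $j-i\le-k$, and so $Y^T$ vanishes for $j-i\ge k$. The symmetric right side is therefore banded. Moreover, $\Gamma^{-1}Y\Gamma^{-1}=F^{-T}\mathcal T(F^TMG)G^{-1}$ is supported on $j-i>k$, because $F^{-T}$ and $G^{-1}$ are upper triangular. This proves the claim.

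The matrix $F^TMG$ has at most seven nonzero block diagonals. The map $\mathcal T$ keeps some of these whole, together with the strict upper triangles of the blocks on the first superdiagonal. Dyadic splitting writes such a triangle as a sum of at most $\lceil\log_2k\rceil$ direct sums of rectangular submatrices. Hence $\|Y\|\le C\kappa\|M\|$. ∎

**Lemma S2.** *If $\|\mathcal AM\|\le\delta\le c/\kappa$, then $\mathcal D(\Gamma^{-1}+M)=\Gamma-\mathcal AM+O(\kappa\delta^2)$.*

*Proof.* Write $(\Gamma+H)^{-1}=\Gamma^{-1}-\Gamma^{-1}H\Gamma^{-1}+Q(H)$, where $\|Q(H)\|\le C\|H\|^2$ for small $H$. By Lemma S1, the continuous map $H\mapsto\mathcal A\{Q(H)-M\}$ sends the ball $\|H\|\le2\delta$ of symmetric banded matrices into itself. Brouwer's theorem gives a fixed point $H$. It satisfies $B_k\{(\Gamma+H)^{-1}\}=B_k(\Gamma^{-1}+M)$, so $\Gamma+H=\mathcal D(\Gamma^{-1}+M)$. Finally, $\|H+\mathcal AM\|\le C\kappa\delta^2$. ∎

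### S.2 Eigenvalue estimates

Put $h=a+(p-n)_+^2/(n+p)$. For an index set $J$, let $X_J$ and $X_{-J}$ hold the columns inside and outside $J$. Write
$$W_J=(aI_n+X_{-J}X_{-J}^T)^{-1}\succeq W,\qquad f_J=\operatorname{tr}W_J.$$
A Schur complement calculation, extended to $a=0$ by continuity when $p-|J|\ge n$, gives
$$K_{JJ}=(I+X_J^TW_JX_J)^{-1}.\tag{3}$$

We use two published bounds.

- **(G1)** The $d$th smallest singular value of a $q\times q$ standard Gaussian matrix is at most $Cd/\sqrt q$, with probability at least $1-Ce^{-cd}$. This is Szarek (1991) for $d\le q/2$, and the usual norm bound otherwise.
- **(G2)** If $q\ge n+4$, the smallest singular value of an $n\times q$ standard Gaussian matrix is at least $c(q-n)/\sqrt q$, with probability at least $1-e^{-(q-n)}$ (Halko, Martinsson and Tropp 2011, Proposition 10.4).

**Lemma S3.** *Let $N\ge C$ and $|J|\le N/8$. With probability at least $1-Ce^{-cN}$, $\|W_J\|\le C/h$, and at least $\lfloor N/4\rfloor$ eigenvalues of $W$ exceed $c/h$.*

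*Proof.* If $p-n\le N/2$, then $(p-n)_+\le(an)^{1/2}$. Thus $h\le2a$, and $\|W_J\|\le1/a\le 2/h$. Otherwise $p-|J|-n\ge(p-n)/2\ge N/4$, and (G2) gives $X_{-J}X_{-J}^T\succeq c\,p^{-1}(p-n)^2I_n$.

For the second claim, let $j=\lfloor N/4\rfloor$, and let $\lambda_j$ be the $j$th smallest eigenvalue of $XX^T\preceq M_0ZZ^T$, where $X=Z\Sigma_0^{1/2}$. We must show that $\lambda_j\le Ch$.

If $n-p\ge j$, then $\lambda_j=0$. If $0\le n-p<j$, then $j\le(an)^{1/2}$. Adding columns to make $Z$ square, (G1) gives $\lambda_j\le Cj^2/n\le Ca$. If $p>n$, we add rows instead. Interlacing and (G1) then give $\lambda_j\le C(p-n+j)^2/p\le Ch$. ∎

Since $W_J-W$ has rank at most $|J|$, on this event we have
$$\hat f\ge cN/h,\qquad\|W_J\|/f_J\le C/N,\qquad0\le f_J-\hat f\le Cf_J|J|/N.\tag{4}$$

We also need some deterministic bounds. Equation (2) gives $\operatorname{tr}(I_p+f\Sigma_0)^{-1}=p-n+af$, and hence $0\le M_1f(p-n+af)\le n-af$. It also gives $n\le f(a+M_0p)$. Consequently,
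$$(n-p)_+\le af\le\min\{n,\ (n-p)_++C(an)^{1/2}\},\qquad\frac n{a+M_0p}\le f\le\frac{Cn}{(p-n)_+},\qquad hf\le CN.\tag{5}$$
The last bound follows from the two preceding upper bounds.

### S.3 Proof of Theorem 3.1

Let $L=\lceil C_1\log(1/\epsilon)\rceil$, with $C_1$ large. The hypothesis makes $\kappa L\epsilon$ as small as we wish.

Fix two consecutive blocks, with union $J_0$. Enlarge $J_0$ by one block on each side to get $J_1$, and enlarge $J_1$ by $L$ blocks on each side to get $J$, stopping at the ends of the index range. Then $|J|\le CkL\le CNL\epsilon^2\le N/8$. Let $\partial$ consist of the indices of $J$ within distance $k$ of its complement and the indices of the complement within distance $k$ of $J$.

**Step 1: conditioning.** Write $X_J=\mu+\xi$, where $\mu=E(X_J\mid X_{-J})=X_{-J}\beta$ and $\|\beta\|\le C$. Because $\Sigma_0$ is banded, only the columns of $\mu$ in $\partial$ are nonzero. The matrix $\xi$ is independent of $X_{-J}$. Its rows have covariance $\Sigma_\xi$, which has eigenvalues in $[M_1,M_0]$ and differs from $(\Sigma_0)_{JJ}$ only on $\partial\times\partial$.

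With probability at least $1-Ce^{-cN}$, the matrix $X_{-J}$ satisfies
$$\|W_J\|\le C/h,\qquad f_J\ge cN/h,\qquad\|\mu\|^2\le Cn.$$
We condition on such an $X_{-J}$. Then
$$\|\mu^TW_J\mu\|\le Cf_J.\tag{6}$$
Indeed, if $N\ge n/2$, the left side is at most $Cn/h\le Cf_J$. If $N<n/2$, then $h\le N^2/n\le N$, so $f_J\ge c$, while $\mu^TW_J\mu\preceq\beta^T\beta$.

Define the centred matrix
$$\mathcal E=f_J^{-1}\{\xi^TW_J\xi-f_J\Sigma_\xi+\mu^TW_J\xi+\xi^TW_J\mu\},$$
padded with zeros to size $p\times p$. Let $B$ be a symmetric function of $X_{-J}$ with $\|B\|_F\le1$. We have $\|W_J\|_F^2\le\|W_J\|f_J$ and, by (6), $\|W_J\mu\|^2\le C\|W_J\|f_J$. Apply the Hanson–Wright inequality to the quadratic part of $\operatorname{tr}(B\mathcal E)$ and the Gaussian tail bound to its linear part. This gives
$$P\big\{|\operatorname{tr}(B\mathcal E)|>C(\sqrt{x/N}+x/N)\ \big|\ X_{-J}\big\}\le Ce^{-x}.\tag{7}$$
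By a net argument, $\|\mathcal E\|\le C\epsilon L^{1/2}$, except with probability $Ce^{-t}/p$.

**Step 2: removing the boundary.** Put $\theta_J=f_J/(1+f_J)$ and $\Gamma_J=(1-\theta_J)I_p+\theta_J\Sigma_0$. Let $\Gamma'$ be block diagonal with respect to $J$ and its complement. On $J$ it equals $(I+f_J\Sigma_\xi+\mu^TW_J\mu)/(1+f_J)$, and on the complement it agrees with $\Gamma_J$. By (3),
$$(1+f_J)K_{JJ}=\{(\Gamma'+\theta_J\mathcal E)^{-1}\}_{JJ}.$$
We have $\Gamma'\succeq M_1I_p$. By (6), $\Gamma'-\Gamma_J$ has norm at most $C\theta_J$, and it is supported on $\partial\times\partial$.

The series $\Gamma_J^{-1}=M_0^{-1}\sum_{j\ge0}(I_p-\Gamma_J/M_0)^j$ shows that the submatrix of $\Gamma_J^{-1}$ on $J_1\times\partial$ has norm at most $Ce^{-cL}\le C\epsilon^2$. By the resolvent identity, the rows of $\Gamma'^{-1}$ and $\Gamma_J^{-1}$ in $J_1$ differ by $O(\theta_J\epsilon^2)$. Expanding in $\mathcal E$, we obtain
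$$(1+f_J)K=\Gamma_J^{-1}-\theta_JM+O(\theta_JL\epsilon^2)\quad\text{on }J_1\times J_1.\tag{8}$$
Here $M$ equals $\Gamma_J^{-1}\mathcal E\Gamma_J^{-1}$ on $J_1\times J_1$ and is zero elsewhere.

**Step 3: applying the dual map.** The matrix $\mathcal A_{\Gamma_J}M$ is supported on at most $6k$ indices. By self-adjointness, its quadratic form at a unit vector is $\operatorname{tr}(B\mathcal E)$ with $\|B\|_F\le C$. Thus (7) and a net give $\|\mathcal A_{\Gamma_J}M\|\le C\epsilon$, except with probability $Ce^{-t}/p$.

Extend the remainder in (8) by zero. By Lemma S1, its image under $\mathcal A_{\Gamma_J}$ is $O(\theta_J\kappa L\epsilon^2)$. We may therefore apply Lemma S2 with $\delta=C\theta_J\epsilon$. By locality, the rows in $J_0$ satisfy
$$\mathcal D(K)/(1+f_J)=\Gamma_J+\theta_J\mathcal A_{\Gamma_J}M+O(\theta_J\kappa L\epsilon^2).$$
By (4), $f_J/\hat f=1+O(L\epsilon^2)$. Hence, on these rows,
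$$\hat\Sigma-\Sigma_0=\mathcal A_{\Gamma_J}(\Gamma_J^{-1}\mathcal E\Gamma_J^{-1})+O(\kappa L\epsilon^2),\tag{9}$$
and the right side is $O(\epsilon)$. A union bound over at most $p$ choices of $J_0$ gives $\|\hat\Sigma-\Sigma_0\|\le C\epsilon$.

**Step 4: the scalar $\hat f$.** The matrices $K$ and $\mathcal D(K)^{-1}=(I_p+\hat f\hat\Sigma)^{-1}$ have the same diagonal, and $\operatorname{tr}K=p-n+a\hat f$. Therefore $\hat f$ solves (2) exactly, with $\hat\Sigma$ in place of $\Sigma_0$.

Let $\psi(f)$ denote the left side of (2), which is increasing in $f$. We have $(1+\eta)^{-1}\Sigma_0\preceq\hat\Sigma\preceq(1+\eta)\Sigma_0$ with $\eta=C\epsilon$. It follows that
$$\psi\{\hat f/(1+\eta)\}\le n\le\psi\{(1+\eta)\hat f\},$$
which proves the second bound. ∎

### S.4 Proof of Theorem 3.2

We work on the event of Theorem 3.1. Let $\hat\theta=\hat f/(1+\hat f)$ and
$$\hat\Gamma=\mathcal D(K)/(1+\hat f)=(1-\hat\theta)I_p+\hat\theta\hat\Sigma.$$
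Write $\tilde K=a\Sigma^{-1}/\nu=Y^TY/\nu$. Given the data, $Y$ has $\nu$ independent $N_p(0,K)$ rows. Put $\tilde M=(1+\hat f)(\tilde K-K)$. Then
$$\mathcal D(\hat\Gamma^{-1}+\tilde M)=\frac{\nu\Sigma^D}{a(1+\hat f)}=(1-\hat\theta)I_p+\hat\theta\Sigma^C.\tag{10}$$

The diagonal blocks of the nonnegative definite matrix $(1+\hat f)K$ are those of $\hat\Gamma^{-1}$. Its principal submatrices on four consecutive blocks therefore have norm at most $C$.

For a unit vector $u$ supported on two consecutive blocks, $u^T(\mathcal A_{\hat\Gamma}\tilde M)u=\operatorname{tr}(B\tilde M)$, where $B$ is supported on four blocks and $\|B\|_F\le C$. Let $\tilde\epsilon=\{(k+\log p+t)/\nu\}^{1/2}\le\epsilon$. Bernstein's inequality and a net give $\|\mathcal A_{\hat\Gamma}\tilde M\|\le C\tilde\epsilon$, with posterior probability at least $1-Ce^{-t}$. By Lemma S2,
$$\hat\theta(\Sigma^C-\hat\Sigma)=-\mathcal A_{\hat\Gamma}\tilde M+O(\kappa\tilde\epsilon^2)=O(\tilde\epsilon).\tag{11}$$

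For $a\le n$, (5) gives $\hat\theta\ge cn/(n+p)$, which proves (ii). Since $a\hat f\le n$, equations (10) and (11) also give $\Sigma^D=(aI_p+af\Sigma_0)/\nu+O(\epsilon)$. Together with (5), this proves (i).

For (iii), note that $\hat\theta\le Cn/p$ and $1+\hat f\asymp1$. Let $\delta=c'\{(k+\log p)/\nu\}^{1/2}$, and suppose that $\|\Sigma^C-\Sigma_0\|\le\delta/\hat\theta$. Inverting (10) shows that each $\tilde K_{C_iC_i}$ lies within $C\delta$ of a matrix determined by the data and $\Sigma_0$. It suffices to show that this has vanishing posterior probability when $c'$ is small.

Take $J=\{1,\dots,\lfloor p/4\rfloor\}$. By (3), (G2) and the bound $\|X_J\|^2\le Cp$, we have $K_{JJ}\succeq cI$ with probability tending to one. For $i\in J$, the column $y_i$ of $Y$, given the earlier columns, is then Gaussian with covariance $s_i^2I_\nu$, where $s_i^2\ge c$.

*Case $k\ge\log p$.* With probability tending to one, the Gram matrix of $y_1,\dots,y_k$ is at least $c\nu I_k$. The vector $(y_j^Ty_{k+1})_{j\le k}$ is then conditionally Gaussian with covariance at least $c\nu I_k$. For a small constant $c''$, it lies within $c''(\nu k)^{1/2}$ of a given point with probability at most $e^{-k}$.

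*Case $k<\log p$.* Conditionally, $\|y_i\|^2/s_i^2$ is a $\chi^2_{\nu-1}$ variable plus an independent variable. Since $\nu\ge p$, the Berry–Esseen theorem shows that each tail of $\chi^2_{\nu-1}$ at distance $(\nu\log p)^{1/2}/2$ from its mean has probability at least $p^{-1/4}$. So $\|y_i\|^2$ misses any given interval of length $c''(\nu\log p)^{1/2}$ with conditional probability at least $p^{-1/4}$. The probability of no miss among $i\in J$ is at most $(1-p^{-1/4})^{\lfloor p/4\rfloor}\to0$. ∎

### S.5 Proof of Theorem 3.3

**Upper bounds.** The null space of $TZ\Sigma_0^{1/2}$ does not depend on $T$. When $T$ is nonrandom, the first $n'$ rows of $X$ have the law of $T'Z'\Sigma_0^{1/2}$, with $T'$ invertible and $Z'$ an $n'\times p$ standard Gaussian matrix. In both cases, $\check\Sigma$ thus has the same law as it has for independent rows, where before truncation it equals $p\hat\Sigma/\operatorname{tr}\hat\Sigma$ with $a=0$.

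Apply Theorem 3.1 with $t=\log p$ and $N\asymp N_0$. The exceptional event has probability at most $C/p\le C/N_0$, and the loss on it is bounded.

**Lower bounds.** Consider the matrices $I_p+\delta(xy^T+yx^T)$ in two families. In the first, $x=e_1$ and $y$ ranges over a $1/2$-separated set of $e^{ck}$ unit vectors supported on $\{2,\dots,k+1\}$. In the second, $(x,y)=(e_j,e_{j+1})$ for $j<p$.

The larger family has log-cardinality at least $c(k+\log p)$. For small $\delta$, its members lie in $\mathcal B_{p,k}$, have trace $p$, and are $\delta/2$-separated. For each member $\Sigma$, both $N(0,\Sigma)$ and $N(0,\Sigma^{-1})$ have Kullback–Leibler divergence at most $C\delta^2$ from $N(0,I_p)$.

We choose $T$, or a prior on $T$, so that the data have divergence at most $CN_0\delta^2$ from their law at $I_p$. Fano's inequality with $\delta^2=c(k+\log p)/N_0$ then finishes the proof.

In case (i) with $n\le p$, take $T=I_n$. For $n>p$, take
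$$T=\begin{pmatrix}I_p&0\\U&\eta I_{n-p}\end{pmatrix},$$
with an independent standard Gaussian prior on $U$. Given the first $p$ rows $X'$, the remaining rows are independent $N_p(0,X'^TX'+\eta^2\Sigma_0)$. As $\eta\to0$, this law converges in total variation to one that does not depend on $\Sigma_0$. In the limit, the experiment is that of $p$ independent observations.

In case (ii), let $T$ be the inverse of the matrix formed by the first $n$ columns of $Z\Sigma_0^{1/2}$. Then $X$ is a function of its null space. This space is a function of $n$ independent $N(0,\Sigma_0)$ vectors. It also equals $\Sigma_0^{-1/2}\ker Z$, so it has the law of the span of $p-n$ independent $N(0,\Sigma_0^{-1})$ vectors. Data processing bounds the divergence by $C\min(n,p-n)\delta^2$. ∎

### S.6 Proofs of Theorem 3.4 and Corollary 3.5

Take $t=\log N$, so that $\kappa L\epsilon^2=o(N^{-1/2})$. We work on the event of Theorem 3.1, whose probability tends to one. The eigenvalue bounds for $\mathcal A_\Gamma$ give $v\asymp w\asymp1$.

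**Step 1: the effective sample size.** Let $\hat N=\hat f^2/\operatorname{tr}W^2$. By Lemma S3, $\operatorname{tr}W^2\ge cN/h^2$ and $\hat N\ge\hat f/\|W\|\ge cN$. By (5), $\hat f\le CN/h$. Hence $\hat N\asymp N$.

Regard these quantities as functions of $a$. Direct differentiation gives
$$(1/\hat f)'=1/\hat N,\qquad(1/f)'=1/N_*,\qquad N_*=af+\operatorname{tr}\{f\Sigma_0(I_p+f\Sigma_0)^{-2}\}.$$
Put $b=a+h\epsilon^{1/2}$. Theorem 3.1 applies at both $a$ and $b$, and gives $1/\hat f-1/f=O(\epsilon h/N)$ at each. By the mean value theorem, $1/\hat N-1/N_*=o(1/N)$ at some point of $[a,b]$.

Since $\|W\|\le C/h$, the eigenvalues of $W$ change by a factor $1+o(1)$ over $[a,b]$. So do $\hat N$, $\hat f$ and, by monotonicity, $f$. The displayed formula shows that $N_*$ changes by $o(N_*)+O(\epsilon^{1/2}hf)=o(N_*)+o(N)$. Therefore $\hat N/N_*\to1$ at $a$, and $N_*\asymp N$.

**Step 2: the sampling distribution.** Choose $J_0$ to contain the support of $V$. By (9),
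$$\operatorname{tr}\{V(\hat\Sigma-\Sigma_0)\}=\operatorname{tr}(B\mathcal E)+o_P(N^{-1/2}),\qquad B=\Gamma_J^{-1}(\mathcal A_{\Gamma_J}V)\Gamma_J^{-1}.$$
The matrix $\mathcal A_{\Gamma_J}V$ is supported on $J_1$. By the decay of $\Gamma_J^{-1}$, restricting $B$ to $J\setminus\partial$ changes it by $O(\epsilon^2)$ in Frobenius norm. By (7), we may make this restriction.

The columns of $X$ in $J\setminus\partial$ are independent of $X_{-J}$. Conditionally on $X_{-J}$, the leading term therefore has the law of
$$f_J^{-1}\sum_{i,l}\omega_ib_l(g_{il}^2-1).$$
Here the $g_{il}$ are independent standard normal, and $\omega_i$ and $b_l$ are the eigenvalues of $W_J$ and $\Sigma_0^{1/2}B\Sigma_0^{1/2}$.

By interlacing, $0\le\operatorname{tr}W_J^2-\operatorname{tr}W^2\le C|J|/h^2$. Also $\Gamma_J-\Gamma=o_P(1)$. The conditional variance is thus $\{1+o_P(1)\}v^2/N_*$. Since $\max_i\omega_i^2/\sum_i\omega_i^2\le C/N$, Lyapunov's theorem gives the normal limit.

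**Step 3: the posterior.** By (11), with posterior probability tending to one,
$$\hat\theta\operatorname{tr}\{V(\Sigma^C-\hat\Sigma)\}=-\operatorname{tr}\{(\mathcal A_{\hat\Gamma}V)\tilde M\}+o(\nu^{-1/2}).$$
The leading term is an average of $\nu$ independent centred Gaussian quadratic forms, whose kurtosis is at most $15$. By (8), $(1+\hat f)K=\Gamma^{-1}+o_P(1)$ on $J_1\times J_1$. The variance of each form is therefore $2\operatorname{tr}\{(H\Gamma^{-1})^2\}+o_P(1)=w^2+o_P(1)$.

By the Berry–Esseen theorem and $\hat\theta/\theta\to1$, the endpoints of the credible interval are
$$\operatorname{tr}(V\hat\Sigma)\pm\{z_{\alpha/2}+o_P(1)\}\,w/(\theta\nu^{1/2}).$$
Step 2 now gives the coverage formula.

**Step 4: the corollary.** We use (2) and (5) in each case.

- If $\gamma<1$, then $af\sim n-p$, $\theta\to1$ and $N_*\sim n-p$. Hence $v^2$ and $w^2$ both equal $2\operatorname{tr}(V\mathcal A_{\Sigma_0}V)+o(1)$. This is the information bound per observation, because the Fisher information in direction $\Delta$ is $\operatorname{tr}\{(\Sigma_0^{-1}\Delta)^2\}/2$.
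- If $\gamma=1$, then $N=o(n)$ and $\theta\ge c$, so $\rho\to0$.
- If $1<\gamma<\infty$ and $\Sigma_0=I_p$, then $\theta\to1/\gamma$, $N_*\sim n(1-1/\gamma)$ and $v=w$.
- If $\gamma=\infty$, then $\theta\asymp n/p$, $N_*\sim n$ and $v^2=2\operatorname{tr}\{(V\Sigma_0)^2\}+o(1)$. In particular, $\rho^2\asymp p/n\to\infty$. ∎
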